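# An accelerated extragradient method for minimum-norm solutions of equilibrium problems, with near-optimal rates under subquadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the computation of the minimum-norm solution of an equilibrium problem in a real Hilbert space. The bifunction is of Lipschitz type, is pseudomonotone with respect to its non-empty solution set, and has the usual convexity and semicontinuity properties. We introduce a parameter-free extragradient-type method that converges strongly to this solution. Suppose also that the bifunction grows with order $q\in(1,2)$ away from the solution set and obeys a linear upper bound near it. Then, up to logarithmic factors, the error after $n$ proximal subproblems is $O(n^{-\gamma})$, where $\gamma=\min\{2,5-2q\}/(2q-2)$. No deterministic method that queries the bifunction in its first argument has a better dimension-free exponent on this class. For $q\le 3/2$ the lower bound holds already for monotone bifunctions.

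**Keywords** Equilibrium problem · Strong convergence · Minimum-norm solution · Acceleration · Oracle complexity

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 90C60

## 1 Introduction

Let $\mathbb K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb K\times\mathbb K\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [3] reads:

$$\text{Find } p\in\mathbb K\text{ such that } f(p,y)\ge0\quad\forall y\in\mathbb K.\tag{EP}$$

It covers minimization problems, variational inequalities and Nash games. We write $\Omega$ for its solution set and $x^*$ for the solution of least norm.

Tran et al. [17] extended Korpelevich's extragradient method to (EP). Rehman, Gibali, Kumam and Sitthithakerngkiet [14] obtained strong convergence to $x^*$ with the scheme

$$x_{n+1}=(1-\phi_n-\varphi_n)x_n+\phi_np_n,\qquad \varphi_n\to0,\quad\sum\varphi_n=\infty,\tag{1}$$

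where $p_n$ is a subgradient extragradient step from $x_n$. Their bifunction is pseudomonotone, of Lipschitz type and weakly upper semicontinuous in its first argument. This result has two limitations. It gives no rate, and the non-summable weights rule out any rate $O(n^{-s})$ with $s>1$ unless $x^*=0$ (Remark 3.5).

Other work has weakened the hypotheses for convergence to some solution [4,7]. Barros et al. [1] give rates in norm for Halpern iterations under Hölder error bounds; these iterations also use non-summable weights. For selection among the solutions of a monotone variational inequality, [8,15] give complexity bounds under weak sharpness. Accelerated rates under Hölderian growth are known for convex minimization [5,18], but they rely on an objective function, which (EP) does not provide. This leads to the following question.

*Can strong convergence to the minimum-norm solution of (EP) be accelerated, and by how much?*

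We answer it for growth of order $q\in(1,2)$, in the sense of condition (G) in Sect. 3. Put

$$\gamma=\begin{cases}\dfrac1{q-1},&1<q\le\frac32,\\[2mm]\dfrac{5-2q}{2(q-1)},&\frac32\le q<2.\end{cases}\tag{2}$$

Our method converges strongly to $x^*$ under conditions (h1)–(h4), which are weaker than those of [14]. If (G) also holds, its error after $n$ proximal subproblems is $O(n^{-\gamma})$ up to logarithms (Theorem 3.4). It uses neither $q$ nor any constant of the problem. The exponent is optimal for deterministic methods on this class in high dimension, and for $q\le3/2$ it is optimal even for monotone bifunctions (Theorem 5.1). To our knowledge, both bounds are new for equilibrium problems.

The main observation is that, when $x$ is almost a solution, the optimal values of the proximal subproblems for $f(x,\cdot)$ behave like an objective function. They approximate $\frac12\operatorname{dist}(\cdot,\Omega)^2$, and they satisfy a descent inequality whose error is much smaller than that of the approximation. Two nested accelerations exploit these two accuracies.

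We use several known tools: estimate sequences [13], inexact oracles [6], nested acceleration [10], bisection for the momentum parameter [9], shrinking projections [16] and resisting oracles [12]. In particular, dispensing with weak semicontinuity is a familiar benefit of shrinking projections, and we do not claim it as new.

Section 2 collects basic facts. Section 3 presents the method and its analysis, and Sect. 4 applies it to variational inequalities. Section 5 constructs the worst-case examples.

## 2 Preliminaries

In this section $\Omega\subset\mathbb E$ is any non-empty closed convex set. Write $P$ for the projection onto $\Omega$, $d(x)=\|x-Px\|$ and $\varphi=\frac12d^2$.

**Lemma 2.1** [2] *The following hold.*

(i) $\langle x-Px,p-Px\rangle\le0$ *for all $x\in\mathbb E$ and $p\in\Omega$.*

(ii) *The functions $d$ and $\varphi$ are convex, and $\nabla\varphi=I-P$ is $1$-Lipschitz.*

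(iii) $\min_z\{\varphi(z)+\frac\theta2\|z-a\|^2\}=\frac{\theta}{1+\theta}\varphi(a)$ *for $\theta>0$.*

**Lemma 2.2** [2] *Let $h:\mathbb K\to\mathbb R$ be convex and lower semicontinuous. Then $h+\frac12\|\cdot-w\|^2$ has a unique minimizer $y$ on $\mathbb K$, and*

$$h(z)\ge h(y)+\langle w-y,z-y\rangle\quad\forall z\in\mathbb K.\tag{3}$$

**Definition 2.3** A *minorant* is a continuous affine function $\ell\le\varphi$. An *oracle* is a map $w\mapsto\ell_w$ from points to minorants. Its *error* is $e(w)=\varphi(w)-\ell_w(w)\ge0$.

**Lemma 2.4** *Let $\ell$ be a minorant.*

(i) $\|\nabla\ell-\nabla\varphi(w)\|^2\le2(\varphi(w)-\ell(w))$ *for all $w$.*

(ii) *The set $H(\ell)=\{z:\ell(z)+\frac12\|\nabla\ell\|^2\le0\}$ contains $\Omega$, and $\|z\|^2\ge2\ell(0)$ on it.*

(iii) *For $\theta>0$, the function $\ell^\theta=\frac{1+\theta}\theta\big(\ell-\frac1{2\theta}\|\nabla\ell\|^2\big)$ is a minorant.*

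**Proof** For (i), take $h=\nabla\ell-\nabla\varphi(w)$ in $\ell(w+h)\le\varphi(w)+\langle\nabla\varphi(w),h\rangle+\frac12\|h\|^2$.

For (ii), $p\in\Omega$ gives $\ell(p+\nabla\ell)\le\frac12\|\nabla\ell\|^2$, so $p\in H(\ell)$. If $z\in H(\ell)$, then $\ell(0)\le-\langle\nabla\ell,z\rangle-\frac12\|\nabla\ell\|^2\le\frac12\|z\|^2$.

For (iii), note that $\ell(a)-\frac1{2\theta}\|\nabla\ell\|^2=\min_z\{\ell(z)+\frac\theta2\|z-a\|^2\}$ and use Lemma 2.1(iii). □

## 3 Main results

We assume the following conditions throughout this section.

**(h1)** $\Omega\neq\emptyset$, and $f(y,p)\le0$ for all $y\in\mathbb K$ and $p\in\Omega$.

**(h2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in\mathbb K$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**(h3)** Each $f(\cdot,y)$ is upper semicontinuous on $\mathbb K$ in the norm topology.

**(h4)** Each $f(x,\cdot)$ is convex and lower semicontinuous on $\mathbb K$.

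They follow from the hypotheses of [14, Theorems 3.1 and 3.4].

Suppose $p\in\mathbb K$ and $f(y,p)\le0$ for all $y\in\mathbb K$. Then (h2) gives $f(p,y)\ge-(c_1+c_2)\|y-p\|^2$. Replacing $y$ by $p+s(y-p)$, using convexity and letting $s\downarrow0$, we get $p\in\Omega$. Hence $\Omega=\bigcap_y\{p\in\mathbb K:f(y,p)\le0\}$ is closed and convex. We use the notation of Sect. 2 and put $x^*=P(0)$ and $R=\|x^*\|$.

For the rate only, we need one more condition.

**(G)** There are $q\in(1,2)$ and $\mu,M>0$ such that, for $y\in\mathbb K$,
$$f(y,Py)\le-\mu\min\{1,d(y)\}^q,\qquad\text{and}\qquad f(Py,y)\le Md(y)\ \text{ if } d(y)\le1.$$

The first inequality is a form of Moudafi's conditioning of bifunctions [11]. The second holds if, for every $p\in\Omega$, $f(p,\cdot)$ is $M$-Lipschitz within distance $1$ of $p$. We put
$$m=\frac1{q-1}>1,\qquad\beta=\min\{1,m-1\},\qquad\text{so that}\quad\gamma=m-\frac{1-\beta}2 .$$

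The method runs in stages $k=1,2,\dots$. In stage $k$ we write
$$\zeta=k^{-1/2},\quad F=\zeta f,\quad c=\zeta\max\{c_1,c_2\},\quad\epsilon=2^{-k^2},\quad\tau=4^{-k}.$$
A *subproblem* is the computation, for $x\in\mathbb K$ and $w\in\mathbb E$, of
$$S(x,w)=\arg\min\{F(x,y)+\tfrac12\|y-w\|^2:y\in\mathbb K\}$$
and of the optimal value. There are two building blocks.

*The extragradient step.* For $x\in\mathbb E$ let
$$\bar x=P_{\mathbb K}x,\quad y=S(\bar x,\bar x),\quad E(x)=p=S(y,\bar x),\tag{4}$$
$$\chi_x(z)=\langle x-\bar x,z-\bar x\rangle+F(y,p)+\langle\bar x-p,z-p\rangle .$$
Let $D$ be the $k^3$-fold composition of $E$.

*The basic oracle $\mathcal O_0$.* For $w\in\mathbb E$ let $x_0=D(w)$, $y_i=S(x_i,w)$ and $x_{i+1}=D(y_i)$. With $(x,y)=(x_{k^2},y_{k^2})$, return
$$\ell_w(z)=F(x,y)+\tfrac12\|w-y\|^2+\langle w-y,z-w\rangle.\tag{5}$$
By (h1) and (3), $0\ge F(x,y)+\langle w-y,Pz-y\rangle$. Hence $\ell_w(z)\le\langle w-y,z-Pz\rangle-\frac12\|w-y\|^2\le\varphi(z)$. So $\mathcal O_0$ is an oracle in every stage.

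Algorithm 1 turns one oracle into another, by Lemma 2.4(iii).

---

**Algorithm 1** (Acceleration of an oracle $w\mapsto\ell_w$, with parameter $\theta\in(0,1]$, in mode A or B)

**Step 0:** Given $a\in\mathbb E$, set $\alpha=\sqrt\theta/3$, $J=\lceil k^2/\alpha\rceil$, $i=0$ and $x_0=D(a)$. Let $\lambda_0$ be the zero function. Write
$$\Psi(w)=\ell_w(w)+\tfrac\theta2\|w-a\|^2,\qquad g(w)=\nabla\ell_w+\theta(w-a),$$
$$v_i=a-\nabla\lambda_i/\theta,\qquad L_i=\lambda_i(a)-\|\nabla\lambda_i\|^2/(2\theta).$$

**Step 1:** Form the candidates.

- In mode A, the only candidate is $(x_i+\alpha v_i)/(1+\alpha)$.
- In mode B, if $\Psi(v_i)\le\Psi(x_i)$, the only candidate is $v_i$. Otherwise bisect $[w_0,w_0']=[x_i,v_i]$ a total of $k^2$ times, keeping segments $[w_j,w_j']$ with $\Psi(w_j)\le\Psi(x_i)<\Psi(w_j')$. The candidates are $w_0,\dots,w_{k^2}$.

**Step 2:** For a candidate $w$, set
$$x_{i+1}=w-\tfrac13g(w),\qquad\lambda_{i+1}=(1-\alpha)\lambda_i+\alpha\ell_w .$$
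If there are several candidates, use the first one that minimizes $\Psi(x_{i+1})-L_{i+1}$.

**Step 3:** Set $i:=i+1$. If $i<J$, go to Step 1. Otherwise return $\lambda_J^\theta$.

---

**Algorithm 2** (The accelerated extragradient-type method for (EP))

**Step 0:** Set $C_1=\mathbb E$, $z_1=0$ and $k=1$.

**Step 1:** For $j=0,\dots,k$, accelerate $\mathcal O_0$ in mode B with $\theta_1=4^{-j}$, and accelerate the resulting oracle in mode A with $\theta_2=4^{j-k}$. Let $\ell_{k,j}$ be the minorant that the latter returns at $a=0$.

**Step 2:** Set
$$C_{k+1}=C_k\cap\{z:\chi_{z_k}(z)\le0\}\cap\bigcap_{j=0}^kH(\ell_{k,j}),\qquad z_{k+1}=P_{C_{k+1}}(0).$$
Set $k:=k+1$ and go to Step 1.

---

A call of $\mathcal O_0$ costs $O(k^5)$ subproblems. A run in mode B therefore costs $O(k^92^j)$, and a run in mode A costs $O(k^{11}2^k)$. Thus stage $k$ needs $O(k^{12}2^k)$ subproblems and projections onto $\mathbb K$, and one projection onto an intersection of $O(k^2)$ half-spaces.

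Below, "$k$ large" refers to a threshold that depends only on $q,\mu,M,c_1,c_2$ and an upper bound for $R$. Constants $C$ depend on the same data.

**Lemma 3.1** *In the notation (4), $\chi_x(z)\le F(y,z)$ for all $z\in\mathbb K$. If $c\le1/8$, then for all $z\in\mathbb E$*
$$\|p-z\|^2\le\|x-z\|^2-\|x-\bar x\|^2-\tfrac34\big(\|\bar x-y\|^2+\|y-p\|^2\big)+2\chi_x(z).\tag{6}$$
*If (G) holds, $k$ is large and $d(x)\le R+1$, then*
$$d(D(x))\le\epsilon,\qquad\|D(x)-x\|\le2d(x).\tag{7}$$

**Proof** The first claim follows from (3) and $\langle x-\bar x,z-\bar x\rangle\le0$. By (h2) and (3),
$$F(y,p)\ge\langle\bar x-y,p-y\rangle-c\|\bar x-y\|^2-c\|y-p\|^2 .$$
Insert this in $\chi_x(z)$ and expand the three inner products into squared norms. This gives (6).

Assume (G). Convexity of $\varphi$ gives $d(\bar x)^2\ge d(y)^2+2\langle y-Py,\bar x-y\rangle$, that is,
$$\|\bar x-Py\|^2\le d(\bar x)^2+\|\bar x-y\|^2.$$
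Apply (6) at the point $\bar x$, once with $z=Py$ and once with $z=P\bar x$, and average. Since $d(\bar x)^2\le d(x)^2-\|x-\bar x\|^2$, we get
$$d(p)^2\le d(x)^2-\|x-\bar x\|^2-\tfrac14\|\bar x-y\|^2-\zeta\mu\min\{1,d(y)\}^2 .$$
One of $\|x-\bar x\|$, $\|\bar x-y\|$ and $d(y)$ is at least $d(x)/3$. Hence
$$d(p)^2\le d(x)^2-\nu\min\{1,d(x)\}^2,\qquad \nu=\tfrac19\min\{\tfrac14,\zeta\mu\}.$$
So $d$ falls below $\epsilon$ within $((R+1)^2+2k^2)/\nu+2=O(k^{5/2})$ steps. Finally, (6) gives $\|D(x)-Px\|\le d(x)$, which completes (7). □

The next lemma gives the two accuracies of the basic oracle. Put
$$\hat d=d+\tau,\qquad\delta(w)=k^m\hat d(w)^m,\qquad\mathcal N=\{w:\hat d(w)\le k^{-(m+1)/(m-1)}\}.$$
On the convex set $\mathcal N$ we have $\hat d\le1/k$ and $\delta\le\hat d/k$. For $k\ge m$, the function $\delta$ is $1$-Lipschitz there.

**Lemma 3.2** *Let (G) hold and let $k$ be large. For all $w,w'\in\mathcal N$, the oracle $\mathcal O_0$ satisfies $e(w)\le\hat d(w)\delta(w)$ and*
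$$\ell_{w'}(w')\le\ell_w(w')+\|w'-w\|^2+\delta(w)^2.\tag{8}$$

**Proof** We may assume $\sqrt c\le1/30$. Call $x\in\mathbb K$ *deep* if $d(x)\le\epsilon$. For deep $x,x'$, apply (h2) to $(x,Px',x')$. By (h1) and (G),
$$F(x,x')\le\zeta M\epsilon+2c\|x-x'\|^2+3c\epsilon^2\le2c\|x-x'\|^2+\epsilon .$$
Another use of (h2) gives, for all $y\in\mathbb K$,
$$F(x,y)\le F(x',y)+3c\|x-x'\|^2+c\|x'-y\|^2+\epsilon.\tag{9}$$
Since $F(Px,y)\ge0$, applying (9) to the pair $(Px,x)$ yields
$$F(x,y)\ge-c\|x-y\|^2-2\epsilon.\tag{10}$$

*Comparison of two subproblems.* For deep $x$, let $y=S(x,w)$, $\rho=\|x-y\|$ and $V=F(x,y)+\frac12\|y-w\|^2$. Define $y',\rho',V'$ likewise from a deep $x'$ and from $w'$. Strong convexity gives
$$V'+\tfrac12\|y-y'\|^2\le F(x',y)+\tfrac12\|y-w'\|^2.$$
Use (9) with $x$ and $x'$ exchanged, together with $\|x-x'\|^2\le3(\rho^2+\|y-y'\|^2+\rho'^2)$. We obtain
$$V'+\tfrac14\|y-y'\|^2\le V+\langle w-y,w'-w\rangle+\tfrac12\|w'-w\|^2+10c(\rho^2+\rho'^2)+\epsilon.\tag{11}$$
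If $w=w'$, adding (11) to its symmetric counterpart gives
$$\|y-y'\|\le7\sqrt c\,(\rho+\rho')+2\sqrt\epsilon.\tag{12}$$

*Distance from $y$ to $\Omega$.* Combine (3) at $z=Py$ with (h2) for $(x,y,Py)$:
$$-F(y,Py)\le\langle w-y,y-Py\rangle+c\rho^2+c\,d(y)^2 .$$
By Lemma 2.1(i), $\langle w-y,y-Py\rangle\le d(w)d(y)-d(y)^2$. Thus
$$\zeta\mu\min\{1,d(y)\}^q+\tfrac12d(y)^2\le d(w)d(y)+c\rho^2 .$$
If $d(w)d(y)\le c\rho^2$, then $d(y)\le2\sqrt c\rho$. Otherwise $d(y)\le4d(w)\le1$, and then $d(y)\le\delta_0:=(2d(w)/(\zeta\mu))^m$. In both cases
$$d(y)\le\delta_0+2\sqrt c\,\rho.\tag{13}$$
As $k\to\infty$, both $\delta_0/\delta(w)$ and $\sqrt\epsilon/\delta(w)$ tend to $0$ uniformly in $w$.

*The iteration in $\mathcal O_0$.* Put $\rho_i=\|x_i-y_i\|$. By (7), $x_0$ is deep and $\|x_0-w\|\le2d(w)$. Now (3) at $z=x_0$ and (10) give $(1-c)\rho_0^2\le2d(w)\rho_0+2\epsilon$, so $\rho_0\le\frac12$.

Suppose $x_i$ is deep and $\rho_i\le\frac12$. Then $d(y_i)\le1$, so $x_{i+1}$ is deep and $\rho_{i+1}\le2d(y_i)+\|y_i-y_{i+1}\|$. By (12) and (13),
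$$\rho_{i+1}\le\tfrac12\rho_i+3\delta_0+3\sqrt\epsilon\le\tfrac12 .$$
Therefore the final pair has $\rho\le\epsilon+6\delta_0+6\sqrt\epsilon\le\delta(w)/2$. We may also assume $\epsilon\le\delta(w)^2/100$.

For this pair, $\ell_w(w)=V$ and $d(y)\le\rho+\epsilon$. Also $\|w-y\|\ge|d(w)-d(y)|$, so $\frac12\|w-y\|^2\ge\varphi(w)-d(w)d(y)$. By (10),
$$e(w)\le d(w)(\rho+\epsilon)+c\rho^2+2\epsilon\le\hat d(w)\delta(w).$$
Finally, (8) follows from (11), because $2\rho'\le\delta(w')\le\delta(w)+\|w'-w\|$. □

We now analyse Algorithm 1 for a general oracle.

**Lemma 3.3** *Let $r>0$ satisfy $d(a)\le r$, $\|D(a)-a\|\le2r$ and $d(D(a))\le\theta r$. Put $s(w)=\max\{d(w),10\theta r\}$, and let $\Delta$ be the supremum of $e$ on $\{d\le10\theta r\}$.*

(A) *Suppose $e\le s^2/200$ on $\{d\le10\sqrt\theta r\}$. Then mode A gives*
$$\varphi(a)-\lambda^\theta_J(a)\le6r^2\epsilon+12\Delta\theta^{-3/2}.$$

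(B) *Suppose that, on $\{d\le10r\}$, we have $e\le s^2/200$ and (8) holds with a $1$-Lipschitz function $\delta\ge7r\epsilon$. Suppose also that $\delta\le\theta^{1/4}s/20$ on $\{d\le10\sqrt\theta r\}$. Let $\delta_*$ be the supremum of $\delta$ on $\{d\le10\theta r\}$. Then mode B gives*
$$\varphi(a)-\lambda^\theta_J(a)\le6r^2\epsilon+2\Delta\theta^{-1}+24\delta_*^2\theta^{-2}.$$

**Proof** Let $\psi=\varphi+\frac\theta2\|\cdot-a\|^2$; its gradient is $2$-Lipschitz. In mode A put $U_i=\psi(x_i)$ and $\varepsilon_*=2\Delta$. In mode B put $U_i=\Psi(x_i)$ and $\varepsilon_*=4\delta_*^2/\sqrt\theta$. In both modes $\varepsilon_*\le\theta^2r^2\le3\alpha\theta r^2$. With $\Gamma_i=U_i-L_i$, we prove by induction that
$$d(x_i)\le10r,\qquad\Gamma_i\le3\theta r^2,\qquad\Gamma_{i+1}\le(1-\alpha)\Gamma_i+\varepsilon_*.\tag{14}$$
The first two inequalities hold for $i=0$. Assume them for $i$.

*Location of the points.* We have
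$$\lambda_i(z)+\tfrac\theta2\|z-a\|^2=L_i+\tfrac\theta2\|z-v_i\|^2.\tag{15}$$
Since $\lambda_i$ is a minorant, taking $z=Pa$ gives $L_i+\frac\theta2\|Pa-v_i\|^2\le\frac12\theta r^2$. In particular $U_i\le\frac72\theta r^2$.

The quantity
$$\tfrac{99}{200}d(w)^2+\tfrac\theta2\|w-a\|^2-\tfrac12\theta r^2$$
is a lower bound for $\psi(w)$. In mode B it is also a lower bound for $\Psi(w)$ when $d(w)\le10r$. Hence $L_i\ge U_i-3\theta r^2\ge-\frac72\theta r^2$, and
$$d(x_i)\le3\sqrt\theta r,\qquad\|x_i-a\|\le3r,\qquad\|v_i-Pa\|\le3r .$$
On the segment $[x_i,v_i]$ we thus have $d\le3r$ and $\|\cdot-a\|\le4r$, and its length is at most $7r$.

Every candidate $w$ has $d(w)\le4\sqrt\theta r$. In mode A this follows from convexity of $d$, and in mode B from $\Psi(w)\le U_i$. So $s(w)\le10\sqrt\theta r$. By Lemma 2.4(i),
$$\big|\,\|g(w)\|-d(w)\big|\le s(w)/10+4\theta r\le s(w)/2.\tag{16}$$
In particular $\|g(w)\|\le15r$, and $d(x_{i+1})\le10r$ for every candidate.

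*One step.* Fix a candidate $w$ and write $g=g(w)$. Minimizing $\lambda_{i+1}+\frac\theta2\|\cdot-a\|^2$ with the help of (15) gives
$$L_{i+1}=(1-\alpha)L_i+\alpha\Psi(w)-\tfrac1{18}\|g\|^2+\alpha(1-\alpha)\big(\langle g,v_i-w\rangle+\tfrac\theta2\|v_i-w\|^2\big).$$
In mode B, (8) gives, for $d(w')\le10r$,
$$\Psi(w')\le\Psi(w)+\langle g,w'-w\rangle+\tfrac32\|w'-w\|^2+\varepsilon_1,\qquad\varepsilon_1=\delta(w)^2.\tag{17}$$
In mode A, smoothness of $\psi$ and Lemma 2.4(i) give the same bound for $\psi(w')$, with $\varepsilon_1=2e(w)$. Taking $w'=x_{i+1}$, we find $U_{i+1}\le\Psi(w)-\frac16\|g\|^2+\varepsilon_1$. Therefore
$$\Gamma_{i+1}\le(1-\alpha)(\Gamma_i+T)-\tfrac19\|g\|^2+\varepsilon_1,$$
where
$$T=\Psi(w)-U_i-\alpha\langle g,v_i-w\rangle-\tfrac{\alpha\theta}2\|v_i-w\|^2 .$$

In mode A we have $x_i-w=-\alpha(v_i-w)$ and $\psi(x_i)\ge\Psi(w)+\langle g,x_i-w\rangle$. So $T\le0$.

In mode B the algorithm minimizes $\Gamma_{i+1}$, so it suffices to find one good candidate. If $v_i$ is the candidate, then $T\le0$. Otherwise let $h_j=\|w_j'-w_j\|$, and let $j$ be the first index with $h_j\le\delta(w_j)$. It exists because $h_{k^2}\le7r\epsilon$. Take $w=w_j$ and write $\delta=\delta(w_j)$. Since $\Psi(w_j')>\Psi(w_j)$, (17) gives
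$$-\langle g,w_j'-w_j\rangle\le\tfrac32h_j^2+\delta^2 .$$
If $j=0$, then $T\le\frac52\alpha\delta^2\le\delta^2$. If $j\ge1$, then $h_j\le\delta\le\delta(w_{j-1})+h_j\le3h_j$. As $v_i-w$ is a positive multiple of $w_j'-w_j$, it follows that $-\langle g,v_i-w\rangle\le4\delta\|v_i-w\|$. Hence $T\le8\alpha\delta^2/\theta\le3\delta^2/\sqrt\theta$.

In both modes we have found a candidate $w$ with
$$\Gamma_{i+1}\le(1-\alpha)\Gamma_i-\tfrac19\|g\|^2+\varepsilon_2 .$$
Here $\varepsilon_2=2e(w)$ in mode A and $\varepsilon_2=4\delta(w)^2/\sqrt\theta$ in mode B, so $\varepsilon_2\le s(w)^2/100$. If $d(w)>10\theta r$, then (16) gives $\|g\|\ge s(w)/2$, and $\varepsilon_2\le\frac19\|g\|^2$. Otherwise $\varepsilon_2\le\varepsilon_*$. This completes the induction.

*The output.* By (14), $\Gamma_J\le3\theta r^2\epsilon+\varepsilon_*/\alpha$. By Lemma 2.1(iii),
$$\varphi(a)-\lambda^\theta_J(a)\le\tfrac2\theta(\min\psi-L_J).$$
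In mode A, $\min\psi\le U_J$, which proves (A).

For (B) it suffices to show $\min\psi\le U_J+\Delta$. This is clear if $d(x_J)\le10\theta r$. Otherwise $\|\nabla\psi(x_J)\|\ge0.7\,d(x_J)$, and so
$$\psi(x_J)-\min\psi\ge\tfrac14\|\nabla\psi(x_J)\|^2\ge e(x_J).$$
This gives $\min\psi\le U_J$. □

**Theorem 3.4** *Let (h1)–(h4) hold, and let $\{z_k\}$ be generated by Algorithm 2.*

(i) *The sequence $\{z_k\}$ converges strongly to $x^*=P_\Omega(0)$.*

(ii) *If (G) also holds, then $\|z_{k+1}-x^*\|\le Ck^C2^{-\gamma k}$, with $\gamma$ given by (2). Consequently, the last iterate $z$ available after $n\ge3$ subproblems satisfies*
$$\|z-x^*\|\le C(\log n)^Cn^{-\gamma}.$$
*The constants depend only on $q,\mu,M,c_1,c_2$ and an upper bound for $\|x^*\|$.*

**Proof** (i) By (h1) and Lemmas 2.4 and 3.1, the decreasing closed convex sets $C_k$ contain $\Omega$. Hence, for $l\ge k$,
$$\|z_l-z_k\|^2\le\|z_l\|^2-\|z_k\|^2,\qquad\|x^*-z_k\|^2\le R^2-\|z_k\|^2.\tag{18}$$
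So $z_k\to\bar z$ with $\|\bar z\|\le R$, and the numbers $h_k=\|z_{k+1}-z_k\|$ are square summable. Along a subsequence, therefore, $\sqrt k\,h_k\to0$.

Let $y_k,p_k$ be given by (4) for $x=z_k$. Once $c\le1/8$, inequality (6) with $z=z_{k+1}$ shows that $y_k$ and $p_k$ lie within $2h_k$ of $z_k$. Thus $y_k\to\bar z\in\mathbb K$. For $z\in\mathbb K$, Lemma 3.1 gives
$$2k^{-1/2}f(y_k,z)\ge\|p_k-z\|^2-\|z_k-z\|^2\ge-4h_k\|z_k-z\| .$$
Passing to the subsequence and using (h3), we get $f(\bar z,z)\ge0$. So $\bar z\in\Omega$, and hence $\bar z=x^*$.

(ii) By (18) it suffices to treat large $k$. Put $R_1=R+1$ and $b=2+2(m+1)/(m-1)$. Choose $j\in\{0,\dots,k\}$ with $k^b\tau^\beta\le\theta_1\le4k^b\tau^\beta$. Since $\theta_1\theta_2=\tau$,
$$\tfrac14k^{-b}\tau^{1-\beta}\le\theta_2\le k^{-b}\tau^{1-\beta}.\tag{19}$$

*The inner acceleration.* Let $d(a)\le10\sqrt{\theta_2}R_1$, and put $r=\max\{d(a),10\theta_2R_1\}$. We check the hypotheses of Lemma 3.3(B) for $\mathcal O_0$ and $\theta=\theta_1$.

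- We have $\theta_1r\ge10\tau\ge\epsilon$. So (7) gives the conditions on $D(a)$, and also $\hat d\le2s$.
- We have $r\le10R_1k^{-b/2}$, so $10r+\tau\le k^{-(m+1)/(m-1)}$. Thus Lemma 3.2 applies on $\{d\le10r\}$. There $e\le\hat d^2/k\le s^2/200$ and $\delta\ge\tau^m\ge7r\epsilon$.
- On $\{d\le10\sqrt{\theta_1}r\}$ we have $s\le100R_1\sqrt\tau$. Since $\beta\le m-1$,
$$\delta/s\le Ck^m\tau^{(m-1)/2}\le\tau^{(m-1)/4}/20\le\theta_1^{1/4}/20 .$$

Moreover $\Delta\le k^m(20\theta_1r)^{m+1}$ and $\delta_*\le k^m(20\theta_1r)^m$. Hence the error $e_1$ of the oracle produced in mode B satisfies
$$e_1(a)\le C\big(r^2\epsilon+k^m\theta_1^mr^{m+1}+k^{2m}\theta_1^{2m-2}r^{2m}\big).\tag{20}$$

*The outer acceleration.* Since $k^mr^{m-1}\le1/k$, (20) gives $e_1(a)\le r^2/200$. This is the hypothesis of Lemma 3.3(A) at the point $0$, with parameter $\theta_2$ and radius $R_1$. The conditions on $D(0)$ follow from (7).

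By (19), $\theta_2\tau^{m-2}\le\tau^{m-1-\beta}\le1$. So, for $d(a)\le10\theta_2R_1$, (20) gives
$$e_1(a)\le Ck^{2m}\big(\theta_2\tau^m+\theta_2^2\tau^{2m-2}\big)\le2Ck^{2m}\theta_2\tau^m .$$
Lemma 3.3(A) and (19) now yield
$$\tfrac12R^2-\ell_{k,j}(0)\le Ck^{2m}\tau^m\theta_2^{-1/2}\le2Ck^{2m+b/2}\tau^\gamma .$$
Since $z_{k+1}\in H(\ell_{k,j})$, Lemma 2.4(ii) and (18) give
$$\|z_{k+1}-x^*\|^2\le R^2-2\ell_{k,j}(0)\le4Ck^{2m+b/2}4^{-\gamma k}.$$
Finally, if $z_{k+1}$ is the last iterate after $n$ subproblems, then $2^k\le n\le Ck^{12}2^k$. This gives the bound in terms of $n$. □

**Remark 3.5** Consider an infinite run of (1) with $\phi_n\in[0,1]$ and $\|p_n-x^*\|\le\|x_n-x^*\|$ for large $n$, as in [14, (19) and (54)]. Halpern's iteration anchored at $0$ is the case $\phi_n=1-\varphi_n$. For large $n$,
$$\varphi_n\|x_n\|\le\|x_{n+1}-x^*\|+3\|x_n-x^*\| .$$
If $x^*\ne0$, this forces $\sum\|x_n-x^*\|=\infty$. So these schemes cannot attain the rate of Theorem 3.4(ii) on any such problem when $\gamma>1$, that is, when $q<7/4$.

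**Remark 3.6** If the inequalities in (G) hold with $q=1$, they hold for every $q\in(1,2)$. The error of Algorithm 2 then decays faster than any power of $n$.

## 4 Applications

Let $\mathcal G:\mathbb K\to\mathbb E$ be $L$-Lipschitz, and let $h:\mathbb K\to\mathbb R$ be convex and lower semicontinuous. The *mixed variational inequality* is (EP) for
$$f(x,y)=\langle\mathcal G(x),y-x\rangle+h(y)-h(x).$$
Conditions (h2)–(h4) hold with $c_1=c_2=L/2$. A subproblem is one proximal step for $\zeta h$ on $\mathbb K$ at the point $w-\zeta\mathcal G(x)$. For $h=0$ it is a projection.

**Corollary 4.1** *Suppose that $\Omega\ne\emptyset$, and that either $\mathcal G$ is monotone, or $h=0$ and $\mathcal G$ is pseudomonotone. Then Algorithm 2 converges strongly to $P_\Omega(0)$. Suppose further that $\mathcal G$ is bounded on $\Omega$, that $h$ is Lipschitz on $\{y\in\mathbb K:d(y)\le1\}$, and that for some $q\in(1,2)$ and $\mu>0$*
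$$\langle\mathcal G(y),y-Py\rangle+h(y)-h(Py)\ge\mu\min\{1,d(y)\}^q\quad\forall y\in\mathbb K.$$
*Then the error after $n$ subproblems is $O((\log n)^Cn^{-\gamma})$.*

**Proof** The first set of assumptions gives (h1), and the second gives (G). Apply Theorem 3.4. □

We do not claim that this rate is optimal for this special class.

## 5 Worst-case illustrations

A *query* at $x$ returns the whole function $f(x,\cdot)$. One query thus suffices to solve a subproblem with any step size. A *deterministic $n$-query method* makes $n$ queries, each chosen from the earlier answers, and then outputs a point. Its other computations are unrestricted.

**Theorem 5.1** *Let $q\in(1,2)$. There are $c_1,c_2,M$, depending only on $q$, with the following property. Let $n\ge1$, $\mathbb K=\mathbb E$ and $\dim\mathbb E\ge3n+2$. For every deterministic $n$-query method there is a bifunction satisfying (h1)–(h4) and (G), with these constants, $\mu=1/64$ and $\|x^*\|\le\sqrt2$, for which the output $z$ obeys*
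$$\|z-x^*\|\ge\tfrac15(2n)^{-\gamma}.$$
*If $q\le3/2$, the bifunction is monotone: $f(x,y)+f(y,x)\le0$.*

**Proof** *The solution set.* Put
$$N=2n,\quad B=N^\beta,\quad\kappa=N^{1-m}B^{-1/2}\le1,\quad\eta=\frac{2\kappa}{N(N+1)},\quad b_i=\eta(N+1-i).$$
Then $\sum_{i=1}^Nb_i=\kappa$ and $\kappa/N^2\le\eta\le2\kappa/N^2$. Since $m(q-1)=1$,
$$\kappa^q\le\Lambda:=B^{1-q}\eta^{2-q}\le2\kappa^q.\tag{21}$$

Let $\mathbf e_0,\dots,\mathbf e_N$ be orthonormal vectors, to be chosen at the end. For $x\in\mathbb E$ write $t=\langle x,\mathbf e_0\rangle$ and $u_i=\langle x,\mathbf e_i\rangle$, $1\le i\le N$. Define
$$a_i(x)=\frac{1-t}\kappa+b_i-u_i,\qquad A=\max\{0,a_1,\dots,a_N\},\qquad Z=\{A=0\}.$$
The point $x^*=\mathbf e_0+\sum b_i\mathbf e_i$ lies in $Z$, and $\sum b_ia_i(x)=\langle x^*,x^*-x\rangle$. So $x^*=P_Z(0)$, and $\|x^*\|^2\le1+\kappa^2\le2$. Since $x+\kappa A(x)\mathbf e_0\in Z$ and $\|\nabla a_i\|\le2/\kappa$,
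$$\operatorname{dist}(x,Z)\le\kappa A(x)\le2\operatorname{dist}(x,Z).\tag{22}$$

We build $f$ from pieces that have the following *chain property*: if $u_j=\dots=u_N=0$ at $x$, then the answer to the query at $x$ is determined by $x$ and $\mathbf e_0,\dots,\mathbf e_j$.

*The first piece.* Let $I(x)=\{i:a_i(x)\ge\max_la_l(x)-\eta/2\}$, and set
$$A_x(y)=\max\Big\{0,\max_{i\in I(x)}a_i(y)\Big\},\qquad f_*(x,y)=\eta\big(A_x(y)-A(x)\big).$$
The differences $a_i-a_l$ are $2$-Lipschitz, so
$$0\le A(y)-A_x(y)\le(2\|x-y\|-\eta/2)_+\le2\|x-y\|^2/\eta .$$
Hence $f_*$ is monotone and satisfies (h2) with both constants equal to $2$. It is upper semicontinuous in $x$, because $I(x')\subset I(x)$ for $x'$ near $x$. If $u_j=\dots=u_N=0$, then $a_i\le a_j-\eta$ for $i>j$. So $I(x)\subset\{1,\dots,j\}$, and the chain property holds.

*Offsets at scale $\sigma>0$.* We define $o(x)\in[0,B\sigma]^N$. If $q\le3/2$, then $B=N$, and we take $o_i=i\sigma$. If $q>3/2$, we take
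$$o_1=0,\qquad o_{i+1}=(1-1/B)o_i+\sigma\phi(u_i),\qquad\phi(u)=\min\Big\{1,\Big(1-\frac{4u}{B\sigma}\Big)_+\Big\}.$$
The function $\sigma\phi$ is $4/B$-Lipschitz. The kernel $((1-1/B)^l)_{l\ge0}$ has $\ell_1$-norm $B$ and $\ell_2$-norm at most $\sqrt B$. So in both cases
$$\|o(x)-o(y)\|_2\le4\|x-y\|,\qquad\|o(x)-o(y)\|_\infty\le4B^{-1/2}\|x-y\|.\tag{23}$$

We claim that, if $u_j=\dots=u_N=0$, then
$$a_i-o_i\le\max_{l\le j}(a_l-o_l)-\sigma/4\qquad\forall i>j.\tag{24}$$
This is clear for $q\le3/2$. For $q>3/2$ we have $o_{i+1}-o_i=\sigma-o_i/B\ge0$ for $i\ge j$. If $o_j\le B\sigma/2$, then $o_i\ge o_j+\sigma/2$ for $i>j$, and $l=j$ works. Otherwise let $l<j$ be the first index with $\phi(u_l)>0$. Then $o_l=0$ and $u_l<B\sigma/4$. Hence $a_i-o_i\le a_l+B\sigma/4-B\sigma/2$, which proves (24).

*The piece at scale $\sigma$.* For $v\in\mathbb R^N$ let
$$\Sigma(v)=\max\Big\{\langle\pi,v\rangle-\frac\sigma{10}\|\pi\|^2:\ \pi\ge0,\ \sum\pi_i=1\Big\}.$$
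This function is convex, its gradient is the maximizer, and the gradient is $5/\sigma$-Lipschitz. Also $\Sigma(v+s\mathbf 1)=\Sigma(v)+s$. By the optimality conditions, the maximizer has $\pi_i=0$ whenever $v_i<\max_lv_l-\sigma/5$.

Put $h(x)=\Sigma(a(x)-o(x))$ and $\pi(x)=\nabla\Sigma(a(x)-o(x))$. Let $\omega(0)=0$ and $\omega'(s)=\min\{s_+/B,\sigma\}$. Define
$$f_\sigma(x,y)=\omega\big(h(x)+\langle\pi(x),a(y)-a(x)\rangle\big)-\omega(h(x)).$$
This bifunction is continuous and convex in $y$. By (24) it has the chain property. Since $h(x)\le\langle\pi(x),a(x)\rangle$,
$$0\le f_\sigma(x,y)+\omega(h(x))\le\omega(A(y)),\qquad\omega(h(x))\le\omega(A(x)).\tag{25}$$
If $q\le3/2$, then $h$ is convex and $f_\sigma(x,y)\le\omega(h(y))-\omega(h(x))$. So $f_\sigma$ is monotone in that case.

We next verify (h2) for $f_\sigma$ with absolute constants. Fix $x,y,z$ and let $\rho=\|x-y\|+\|y-z\|$. Up to a multiple of $\mathbf 1$, the map $a-o$ is $5$-Lipschitz. So, for $v,v'\in\{x,y,z\}$, we have $\|\pi(v)-\pi(y)\|\le25\rho/\sigma$. Smoothness of $\Sigma$ and (23) then give
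$$h(v)+\langle\pi(v),a(v')-a(v)\rangle=h(v')+\langle\pi(y),o(v')-o(v)\rangle+O(\rho^2/\sigma).$$
Put $\xi=\langle\pi(y),o(y)-o(x)\rangle$ and $\xi'=\langle\pi(y),o(z)-o(y)\rangle$. Since $\omega$ is $\sigma$-Lipschitz and $\omega'$ is $1/B$-Lipschitz,
$$\begin{aligned}&f_\sigma(x,z)-f_\sigma(x,y)-f_\sigma(y,z)\\&\quad=\omega(h(z)+\xi'+\xi)-\omega(h(z)+\xi')-\omega(h(y)+\xi)+\omega(h(y))+O(\rho^2)\\&\quad\le B^{-1}|\xi|\,|h(z)+\xi'-h(y)|+O(\rho^2).\end{aligned}$$
If $q\le3/2$, then $\xi=0$. If $q>3/2$, then $\kappa=B^{-3/2}$. In that case (23) gives $|\xi|\le4B^{-1/2}\rho$ and $|h(z)+\xi'-h(y)|\le10\rho/\kappa$, so the first term is at most $40\rho^2$. This proves (h2) for $f_\sigma$.

*The bifunction.* Let
$$f=f_*+\sum_{l\ge0}2^{l(q-2)}f_{2^l\eta}.$$
The weights are summable and $\omega(A)\le A^2/B$. By (25) the series converges locally uniformly. So $f$ vanishes on the diagonal, has the chain property, and satisfies (h2)–(h4) with constants depending only on $q$. It is monotone if $q\le3/2$.

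For $p\in Z$, (25) gives $f_\sigma(p,y)\ge0$ and $f_\sigma(y,p)=-\omega(h(y))$. Also $f_*(p,y)\ge0$ and $f_*(y,p)=-\eta A(y)$. Hence $\Omega=Z$, and (h1) holds.

To verify (G), write $A=A(y)$. If $A\le4B\eta$, then $-f(y,p)\ge\eta A\ge\Lambda A^q/4$. Otherwise choose $\sigma=2^l\eta$ with $4B\sigma\le A<8B\sigma$. At this scale $h(y)\ge A-B\sigma-\sigma/10\ge2B\sigma$, so
$$-f(y,p)\ge2^{l(q-2)}B\sigma^2=2^{lq}B\eta^2\ge\Lambda A^q/64 .$$
By (21) and (22), $f(y,Py)\le-d(y)^q/64$ in both cases.

For the upper bound, use (25) and split the sum at $2^l=A/(B\eta)$ into two geometric sums:
$$f(p,y)\le\eta A+\sum_{l\ge0}2^{l(q-2)}\min\{2^l\eta A,A^2/B\}\le\eta A+C_q\Lambda A^q\le d(y)+8C_qd(y)^q .$$
Here $C_q$ depends only on $q$. So (G) holds with $M=1+8C_q$.

*Choice of the basis.* Fix $\mathbf e_0$. When the method makes its $j$th query $x_j$, choose a unit vector $\mathbf e_j$ orthogonal to $\mathbf e_0,\dots,\mathbf e_{j-1}$ and to $x_1,\dots,x_j$. Answer the query using the chain property. After the output $z$ is produced, choose $\mathbf e_{n+1},\dots,\mathbf e_N$ orthonormal and orthogonal to the earlier $\mathbf e_i$, to all queries and to $z$. This is possible because $\dim\mathbb E\ge3n+2$.

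All answers agree with the resulting $f$, and
$$\|z-x^*\|^2\ge\sum_{i>n}b_i^2\ge\frac{\eta^2n^3}3\ge\frac{\kappa^2}{24N}=\frac{N^{-2\gamma}}{24}.\qquad\square$$

**Remark 5.2** These bifunctions depend on finitely many coordinates. They are therefore weakly upper semicontinuous in $x$ and subdifferentiable in $y$. For $q\le3/2$ they satisfy all the hypotheses of [14].

## 6 Conclusion

Under (h1)–(h4), Algorithm 2 converges strongly to the minimum-norm solution without using any constant of the problem. Under the additional condition (G), it attains the best dimension-free rate available to deterministic query methods, up to logarithmic factors. The optimal exponent changes form at $q=3/2$.

The result concerns complexity: the logarithmic factors are large, and we make no claim about numerical performance. For $3/2<q<2$, our worst-case examples are shown to be pseudomonotone only with respect to their solution set. Whether full pseudomonotonicity permits a larger exponent in that range remains open.

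## References

1. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
4. Burachik, R.S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. arXiv:1609.09569 (2016)
5. Chen, P., Shi, X., Jiang, R., Wang, J.: Penalty-based methods for simple bilevel optimization under Hölderian error bounds. In: Advances in Neural Information Processing Systems (2024)
6. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
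7. Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.-S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim. Lett. (2026). doi:10.1007/s11590-026-02328-3
8. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791 (2025)
9. Hinder, O., Sidford, A., Sohoni, N.: Near-optimal methods for minimizing star-convex functions and beyond. In: Conference on Learning Theory (2020)
10. Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: Advances in Neural Information Processing Systems (2015)
11. Moudafi, A.: On finite and strong convergence of a proximal method for equilibrium problems. Numer. Funct. Anal. Optim. **28**, 1347–1354 (2007)
12. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
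13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
14. Rehman, H.u., Gibali, A., Kumam, P., Sitthithakerngkiet, K.: Two new extragradient methods for solving equilibrium problems. RACSAM **115**, 75 (2021)
15. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. **35** (2025)
16. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
17. Tran, D.Q., Dung, M.L., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
18. Sharp regularization bounds for simple bilevel optimization: a value function approach. Preprint, arXiv:2612.28016 (2026)
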